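# Causal Identification from Abstract Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction merges low-level values that have the same downstream effects. This requirement, the abstract invariance condition (AIC), is usually treated as the price of reasoning at a higher level. We ask what it buys, and show that it identifies causal effects that are identifiable from neither the low-level diagram nor the cluster diagram. The gain is governed by a game between the confounded and unconfounded components of a treatment, in which strategies may carry negative weights. Adding this game to the classical identification algorithm gives a procedure that is sound for every diagram. It is complete for homogeneous diagrams, a class that contains classical and cluster-level identification as special cases. We determine exactly when ordinary adaptive policies suffice and when negative weights can be unavoidable. For homogeneous diagrams, identifiability is decidable in polynomial time when the abstraction is a table, and is PSPACE-complete when it is a circuit. Without homogeneity, it is ∀ℝ-complete for tables, already on one fixed diagram with five variables.

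## 1 Introduction

Many of the causes that people reason about are aggregates. A physician speaks of a total dose, a nutritionist of calories, and an economist of national spending. Each is making a substantive claim: the components matter only through a known summary.

Xia and Bareinboim (2024) formalize this claim for structural causal models (SCMs). Variables are grouped into clusters, and a function $\tau$ merges values within each cluster. The AIC requires merged values to be interchangeable downstream. Their Thm. 1 shows that identification across such an abstraction, from the cluster diagram (C-DAG) and the abstracted data, is the same as classical identification at the high level. In that theory the AIC makes the query well defined, but it identifies nothing new. Later work studies how to relax the condition (Xia and Bareinboim 2025) and when clustering avoids a loss of identifiability (Nykänen et al. 2026).

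We ask whether an abstraction can *create* identifiability. Suppose the analyst accepts the AIC and also keeps the low-level diagram and data. Which effects can she identify?

**Example 1.** We modify the cholesterol study of Xia and Bareinboim (2024, Ex. 5). Binary variables $H$ and $L$ affect heart disease $Y$ only through $T=L-H$. The diagram is $H\to Y\leftarrow L$ with $L\leftrightarrow Y$. Both this diagram and its C-DAG contain a confounded edge into $Y$, so neither identifies the effect. However, $H$ is independent of $(L,Y_{T=0})$, and $Y=Y_{T=0}$ whenever $H=L$. Hence
$$P(Y_{T=0}=y)=\sum_{l}P(L=l,\,Y=y\mid H=l).$$
Thm. 2 will show that the effects of $T=1$ and $T=-1$ remain unidentifiable. ∎

Our contributions are as follows. In Sec. 2, we introduce the game behind this example, reduce it to a linear system, and characterize when it can be won by a policy. In Sec. 3, we give an identification algorithm for observational and experimental data, and prove it complete for homogeneous diagrams. In Sec. 4, we settle the complexity of the problem with and without homogeneity. Proofs are in App. A, and earlier work is discussed in App. B.

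### 1.1 Preliminaries

Every variable $V\in\mathbf V$ has a finite domain $\mathcal D_V$ with at least two values. A causal diagram $\mathcal G$ is acyclic and has directed and bidirected edges. Its *c-components* are the connected components of its bidirected part, and $\mathcal G[\mathbf W]$ denotes an induced subgraph.

There are disjoint treatment clusters $\mathbf X_1,\dots,\mathbf X_k$, with union $\mathbf X$, and known surjections $\tau_i:\mathcal D_{\mathbf X_i}\to\mathcal D_{T_i}$. A cluster is *plain* if it is a single variable with the identity map. Treatments may be plain, and every other variable forms a plain cluster. The C-DAG is acyclic. A variable outside $\mathbf X_i$ with a parent in $\mathbf X_i$ has all of $\mathbf X_i$ as parents.

**Definition 1 (Invariant Models).** $\Omega(\mathcal G,\tau)$ is the set of SCMs with $P(\mathbf V)>0$ such that:

1. each mechanism $f_V$ reads only parents of $V$ in $\mathcal G$ and exogenous variables;
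2. the exogenous variables are independent, and the readers of each one form a bidirected clique;
3. for $V\notin\mathbf X_i$, $f_V$ depends on $\mathbf x_i$ only through $\tau_i(\mathbf x_i)$. ∎

Condition 3 is exactly the AIC of Xia and Bareinboim (2024, Def. 8) unless a directed edge joins two non-plain clusters. (As in their Ex. 6, parents inside a cluster are solved recursively.) When such an edge exists, condition 3 is stronger, because it constrains each component of the later cluster.

The query is the distribution $P(\mathbf Y_{\mathbf t})$ of $\mathbf Y\subseteq\mathbf V\setminus\mathbf X$ under any intervention $\mathbf x$ with $\tau(\mathbf x)=\mathbf t$. The data are specified by a family $\mathbb Z$ of unions of clusters. For each $\mathbf Z\in\mathbb Z$, we know $P(\mathbf V_{\mathbf z})$ for all $\mathbf z$. Observational data correspond to $\mathbf Z=\emptyset$.

**Definition 2 (AIC-Identifiability).** The query is *AIC-ID* if any two models in $\Omega(\mathcal G,\tau)$ that agree on the data agree on $P(\mathbf Y_{\mathbf t})$. ∎

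For $\mathbf W\subseteq\mathbf V$, let
$$Q[\mathbf W](\mathbf v)=P\big(f_V(\mathbf{pa}_V,\mathbf U)=v\text{ for all }V\in\mathbf W\big).$$
Then $Q[\mathbf W](\mathbf v)\ge P(\mathbf v)>0$, and the data are the functions $Q[\mathbf V\setminus\mathbf Z]$. Let $\mathbf R$ be the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$, including $\mathbf Y$.

**Fact 1 (Tian and Pearl 2002; Tian 2002).**

1. $P(\mathbf y_{\mathbf x})=\sum_{\mathbf r\setminus\mathbf y}\prod_{\mathbf D}Q[\mathbf D]$, where $\mathbf D$ ranges over the c-components of $\mathcal G[\mathbf R]$.
2. If $\mathbf F'$ is ancestral in $\mathcal G[\mathbf F]$, then $Q[\mathbf F']=\sum_{\mathbf f\setminus\mathbf f'}Q[\mathbf F]$.
3. If $\mathbf F'$ is a c-component of $\mathcal G[\mathbf F]$, then $Q[\mathbf F']=\prod_{V\in\mathbf F'}Q[\mathbf F_{\le V}]/Q[\mathbf F_{<V}]$ in any topological order of $\mathbf F$. ∎

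## 2 Steering an Abstract Variable

### 2.1 Steering Weights

Split a cluster $\mathbf C$ into a set $\mathbf B$ controlled by nature and a set $\mathbf A=\mathbf C\setminus\mathbf B$ controlled by the analyst. In Ex. 1, nature controls $L$ and the analyst controls $H$.

A *strategy* $\sigma$ of nature makes each $V\in\mathbf B$ a function of its parents in $\mathbf C$. Let $1_\sigma(\mathbf c)$ indicate that $\mathbf c$ obeys all these functions. Each value of $\mathbf A$ extends to exactly one such $\mathbf c$.

**Definition 3 (Steering).** A *steering weight* is a function $\lambda:\mathcal D_{\mathbf C}\to\mathbb R$ with
$$\sum_{\mathbf c}\lambda(\mathbf c)\,1_\sigma(\mathbf c)=1\quad\text{for every strategy }\sigma.\tag{1}$$
A set $E\subseteq\mathcal D_{\mathbf C}$ is *steerable against* $\mathbf B$ if some steering weight vanishes outside $E$. An *evasion* of $E$ is a function $m=\sum_\sigma\mu_\sigma1_\sigma$ that vanishes on $E$, with real coefficients summing to one. ∎

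In words, the analyst collects total weight one inside $E$ whatever nature does, while an evasion avoids $E$ whatever the analyst does. Both sides may use negative numbers.

There can be exponentially many strategies in $|\mathcal D_{\mathbf C}|$, but Eq. 1 has a short description. Say that $V\in\mathbf B$ *sees* $W\in\mathbf A$ if there is a directed path from $W$ to $V$ whose variables after $W$ all lie in $\mathbf B$. Write $\mathrm{See}(V)$ for the set of variables that $V$ sees.

Call $\mathbf I\subseteq\mathbf C$ *visible* if each member of $\mathbf I\cap\mathbf A$ is seen by a member of $\mathbf I\cap\mathbf B$. Let $\mathcal H_{\mathbf I}$ be the span of the products $\prod_{V\in\mathbf I}h_V(v)$ in which each $h_V$ sums to zero.

**Proposition 1 (Steering Test).**

1. A set is either steerable or has an evasion, but not both.
2. $\lambda$ is a steering weight if and only if $\sum_{\mathbf c}\lambda(\mathbf c)=|\mathcal D_{\mathbf B}|$ and $\lambda\perp\mathcal H_{\mathbf I}$ for every nonempty visible $\mathbf I$. ∎

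Thus steerability is the solvability of at most $|\mathcal D_{\mathbf C}|$ linear equations, and it depends on the diagram only through who sees whom.

### 2.2 Policies and Negative Weights

A *policy* orders $\mathbf C$ so that each $V\in\mathbf B$ comes after $\mathrm{See}(V)$, and sets each member of $\mathbf A$ as a function of earlier variables. Under any strategy, $V$ is a function of $\mathrm{See}(V)$, so exactly one assignment follows both the policy and the strategy. The indicator of following a policy is therefore a steering weight. Ex. 1 uses the policy $H\gets L$.

One might expect every steerable set to be reached by a policy. This is false.

**Example 2.** Let $\mathbf X=\{A_1,A_2,B_1,B_2\}$ be one cluster of binary variables, with $A_1\to B_1$ and $A_2\to B_2$. All four are parents of $Y$, and $B_1,B_2,Y$ share a confounder. Let $T=1$ if $(a_1,a_2)=(b_2,b_1)$ or $b_1=b_2=1$, and $T=0$ otherwise.

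Add the indicators of the policies $\mathbf a=(0,b_1)$ and $\mathbf a=(b_2,0)$, and subtract that of $\mathbf a=(0,0)$. Each of these policies can produce $T=0$, but their failures cancel. Writing $q_{\mathbf a,\mathbf b}=P(\mathbf b,y\mid\mathbf a)$, we obtain
$$P(Y_{T=1}=y)=q_{00,00}+q_{01,10}+q_{10,01}+q_{01,11}+q_{10,11}-q_{00,11}.$$

The minus sign is forced. Let $\lambda(\mathbf a,\mathbf b)$ be any steering weight supported on $\{T=1\}$. The constant strategies $\mathbf b=10$ and $\mathbf b=01$ give $\lambda(01,10)=\lambda(10,01)=1$. The strategy $b_j=1-a_j$ then gives $\lambda(00,11)=-1$. So the effect is identified, although no policy can guarantee the treatment. ∎

This pattern is the only obstruction.

**Theorem 1 (When Policies Suffice).** For a cluster $\mathbf C$ and a subset $\mathbf B$, the following are equivalent.

1. The sets $\mathrm{See}(V)$, $V\in\mathbf B$, are totally ordered by inclusion.
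2. Every steerable set is steered by a policy.
3. Every steerable set has a nonnegative steering weight. ∎

## 3 Identification under Abstract Invariance

Classical identification shrinks a set $\mathbf F$ with known $Q[\mathbf F]$ until it equals a c-component $\mathbf D$ of $\mathcal G[\mathbf R]$. Steering supplies one more way to shrink it.

**Proposition 2 (Steering Rule).** Let $\lambda$ steer $\tau_i^{-1}(s)$ against $\mathbf X_i\cap\mathbf F$. In every model of $\Omega(\mathcal G,\tau)$,
$$Q[\mathbf F\setminus\mathbf X_i]\Big|_{\tau_i(\mathbf x_i)=s}=\sum_{\mathbf x_i}\lambda(\mathbf x_i)\,Q[\mathbf F].\tag{2}$$
∎

Given $\mathbf D$, the only *target* of $\mathbf X_i$ is $t_i$ if $\mathbf X_i$ has a child in $\mathbf D$. Otherwise every value of $T_i$ is a target, since $Q[\mathbf D]$ does not depend on $\mathbf x_i$.

**Algorithm 1 (SteerID).**

1. For each c-component $\mathbf D$ of $\mathcal G[\mathbf R]$ and each $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf D$, start with $\mathbf F=\mathbf V\setminus\mathbf Z$. Apply the following rules in any order until none shrinks $\mathbf F$, updating $Q[\mathbf F]$ by Fact 1 and Eq. 2.
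   - **R1.** Replace $\mathbf F$ by the ancestors of $\mathbf D$ in $\mathcal G[\mathbf F]$.
   - **R2.** Replace $\mathbf F$ by the c-component of $\mathcal G[\mathbf F]$ containing $\mathbf D$.
   - **R3.** If $\mathbf X_i$ meets $\mathbf F$ and has a target $s$ with $\tau_i^{-1}(s)$ steerable against $\mathbf X_i\cap\mathbf F$, remove $\mathbf X_i$ from $\mathbf F$. From then on, hold $\mathbf x_i$ at a point of $\tau_i^{-1}(s)$.
2. If some $\mathbf D$ is reached from no $\mathbf Z$, return FAIL.
3. Otherwise, return $\sum_{\mathbf r\setminus\mathbf y}\prod_{\mathbf D}Q[\mathbf D]$, evaluated at $\mathbf t$.

**Example 3.** Let $T=L-H$ now affect a plain treatment $W$, with $W\to Y$ and $W\leftrightarrow L\leftrightarrow Y$. Here $P(Y_{t,w})=P(Y_w)$. With observational data, R1 and R2 stop at $\{L,W,Y\}$, so the effect is not classically identifiable. R3 steers $T$ to $0$ and removes $L$. R2 then gives
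$$P(Y_w=y)=\frac{\sum_l P(L=l,w,y\mid H=l)}{\sum_l P(L=l,w\mid H=l)}.$$
Abstracting an upstream cause has identified the effect of an ordinary variable. ∎

Completeness requires a condition on the clusters.

**Definition 4 (Homogeneous Diagram).** A *block* is a nonempty intersection of a cluster $\mathbf C$ with a c-component $\mathbf S$ of $\mathcal G$. The diagram is *homogeneous* if, for every block:

1. the block is a bidirected clique;
2. each variable of $\mathbf S\setminus\mathbf C$ is a bidirected neighbor of all or none of the block, and a parent of all or none of it. ∎

In words, components of a cluster that are confounded together look alike to the rest of their c-component. Directed edges inside clusters are unrestricted, and so is the C-DAG.

**Definition 5 (Evasive Hedge).** An *evasive hedge* for $\mathbf D$ is a union of blocks $\mathbf F\supsetneq\mathbf D$ such that:

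1. $\mathcal G[\mathbf F]$ is a single c-component;
2. every member of $\mathbf F$ is an ancestor of $\mathbf D$ in $\mathcal G[\mathbf F]$;
3. for every $\mathbf X_i$ meeting $\mathbf F$ and every target $s$, the set $\tau_i^{-1}(s)$ has an evasion when nature controls $\mathbf X_i\cap\mathbf F$. ∎

**Theorem 2 (Soundness and Completeness).** For every diagram, if Alg. 1 does not fail, its output equals $P(\mathbf Y_{\mathbf t})$. For a homogeneous diagram, the following are equivalent.

- (a) The query is AIC-ID.
- (b) Alg. 1 does not fail.
- (c) For every c-component $\mathbf D$ of $\mathcal G[\mathbf R]$, there is a $\mathbf Z\in\mathbb Z$ such that $\mathbf V\setminus\mathbf Z$ contains $\mathbf D$ and contains no evasive hedge for $\mathbf D$. ∎

In words, steering accounts for all the identifying power of the AIC in these diagrams.

Two known results are extreme cases. If all clusters are plain, every diagram is homogeneous and R3 never applies. This gives classical identification from observations and experiments. The densest diagram with a given C-DAG is also homogeneous. There nature controls whole clusters, so R3 never applies to a nonconstant $\tau_i$, and we recover identification in the C-DAG.

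## 4 The Complexity of Identification

Classical identification is solvable in polynomial time. Under the AIC, the cost depends on how the abstraction is represented.

**Theorem 3 (Homogeneous Diagrams).** For homogeneous diagrams, AIC-ID is decidable in polynomial time when the $\tau_i$ are given as tables. It is PSPACE-complete when the variables are binary and the $\tau_i$ are Boolean circuits. Hardness holds with one treatment cluster, one other variable, and observational data. ∎

Homogeneity cannot simply be dropped. Let $\mathcal G^*$ have a binary outcome $Y$ and one treatment cluster $\{A,C_1,C_2,B\}$, all of whose members are parents of $Y$. Its remaining edges are
$$C_1\leftarrow A\to C_2,\qquad C_1\leftrightarrow B\leftrightarrow C_2,\qquad B\leftrightarrow Y.$$

Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to solving polynomial systems over the reals, and $\forall\mathbb R$ consists of their complements.

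**Theorem 4 (Beyond Homogeneity).** Given the domains and the table of a binary-valued $\tau$, deciding whether $P(Y_{T=1})$ is AIC-ID from observational data in the fixed diagram $\mathcal G^*$ is $\forall\mathbb R$-complete. ∎

Unless $\mathrm P=\exists\mathbb R$, no polynomial-time extension of Alg. 1 is complete for all diagrams.

## 5 Conclusions

The condition that licenses a causal abstraction is also an identifying assumption. For homogeneous diagrams, its entire contribution is one linear rule, which can succeed even when no policy enforces the treatment. The results are summarized below.

| Diagram | Abstraction | Complete criterion | Complexity |
|---|---|---|---|
| Any | None (classical) | Hedges | Polynomial |
| Homogeneous | Tables | Evasive hedges | Polynomial |
| Homogeneous | Circuits | Evasive hedges | PSPACE-complete |
| $\mathcal G^*$ | Table | Real polynomial feasibility | $\forall\mathbb R$-complete |

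We have not treated coarsened outcomes or mediators, counterfactual queries, or experiments on only part of a cluster.

## A Proofs

### A.1 Proofs of Sec. 2

**Proof of Prop. 1.** For part 1, let $M_{\sigma,\mathbf c}=1_\sigma(\mathbf c)$ for $\mathbf c\in E$. The system $M\lambda=\mathbf 1$ has no solution exactly when some $\mu$ satisfies $\mu^\top M=0$ and $\mu^\top\mathbf 1=1$.

For part 2, let $\mathcal L$ be the span of the $1_\sigma$. We claim that
$$\mathcal L=\bigoplus_{\mathbf I\text{ visible}}\mathcal H_{\mathbf I}.$$
Identify each domain with a cyclic group and work over $\mathbb C$. The characters whose frequency vector $\omega$ has support $\mathbf I$ form a basis of $\mathcal H_{\mathbf I}$.

For $V\in\mathbf B$, the factors $\mathbf 1[v=\sigma_V(\mathbf{pa})]$ span the functions of $(v,\mathbf{pa})$ whose sum over $v$ is constant. Indeed, changing $\sigma_V$ at one argument at a time generates all the zero-sum functions. This space is spanned by the constant and by the characters with frequency $\omega^V$ supported on $V$ and its parents in $\mathbf C$, with $\omega^V_V\ne0$. Taking products, $\mathcal L$ is spanned by the characters with frequencies
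$$\omega=\sum_{V\in\mathbf K}\omega^V,\qquad\mathbf K\subseteq\mathbf B.$$

Any such $\omega$ has visible support. If $W\in\mathbf A$ and $\omega_W\neq0$, then $W$ has a child in $\mathbf K$. Follow edges within $\mathbf K$ to a variable $V$ with no child in $\mathbf K$. Then $V$ sees $W$, and $\omega_V=\omega^V_V\ne0$.

Conversely, let $\omega$ have visible support $\mathbf I$, and let $\mathbf K$ be the ancestors of $\mathbf I\cap\mathbf B$ in $\mathcal G[\mathbf B]$. Every member of $\mathbf I\cap\mathbf A$ has a child in $\mathbf K$. Every member of $\mathbf K$ with no child in $\mathbf K$ lies in $\mathbf I$. Define the $\omega^V$ as follows, with all other entries zero.

- If $V\in\mathbf K$ has no child in $\mathbf K$, set $\omega^V_V=\omega_V$. For other $V\in\mathbf K$, set $\omega^V_V=1$.
- If $W\in\mathbf K\cup\mathbf I$ has a child in $\mathbf K$, choose one such child $V$ and set $\omega^V_W=\omega_W-\mathbf 1[W\in\mathbf K]$.

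These frequencies sum to $\omega$, which proves the claim.

The constant $1/|\mathcal D_{\mathbf A}|$ satisfies Eq. 1. So $\lambda$ is a steering weight exactly when $\lambda-1/|\mathcal D_{\mathbf A}|$ is orthogonal to $\mathcal L$. This is the stated condition. ∎

**Proof of Thm. 1.** A *sight strategy* makes each $V\in\mathbf B$ an arbitrary function of $\mathrm{See}(V)$. These are the strategies of the diagram with edges $\mathrm{See}(V)\to V$, which has the same visible sets. By Prop. 1, every steering weight satisfies Eq. 1 for sight strategies too.

(1 ⇒ 2) Order $\mathbf C$ so that the members of $\mathbf A$ preceding each $V\in\mathbf B$ are exactly $\mathrm{See}(V)$. Let the players choose their variables in this order with perfect information, and let the analyst win if the result is in $E$. By backward induction, one player has a winning rule.

A winning rule for the analyst is a policy that steers $E$. A winning rule for nature becomes a sight strategy once its earlier moves are substituted. That strategy avoids $E$, so $E$ is not steerable.

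(2 ⇒ 3) Policy indicators are nonnegative.

(3 ⇒ 1) If condition 1 fails, there are $B_1,B_2\in\mathbf B$ and $A_j\in\mathrm{See}(B_j)\setminus\mathrm{See}(B_{3-j})$. Label two values in each domain $0$ and $1$, and put $\bar b_j=\mathbf 1[b_j\neq0]$. Set the other analyst variables to $0$. Then $(a_1,a_2)=(0,\bar b_1)$, $(\bar b_2,0)$ and $(0,0)$ are policies.

Add the first two indicators and subtract the third. The result is a steering weight. Its support $E$ is given by the six pairs $(a_1a_2,\bar b_1\bar b_2)$ in the formula of Ex. 2.

Now use the sight strategies $(b_1,b_2)=(1,0)$, $(b_1,b_2)=(0,1)$ and $b_j=\mathbf 1[a_j=0]$, with nature's other variables at $0$. As in Ex. 2, they force every steering weight supported on $E$ to take the value $-1$. ∎

### A.2 Proofs of Sec. 3

**Proof of Prop. 2.** Fix $\mathbf u$ and all values outside $\mathbf X_i$. The indicator defining $Q[\mathbf F]$ is a product of two factors. The factor for $\mathbf F\setminus\mathbf X_i$ is constant on $\tau_i^{-1}(s)$, by Def. 1. The factor for $\mathbf F\cap\mathbf X_i$ equals $1_\sigma(\mathbf x_i)$ for some strategy $\sigma$. Summing against $\lambda$ replaces the second factor by one. Averaging over $\mathbf u$ gives Eq. 2. ∎

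For completeness, we construct models by perturbation. In the three lemmas below, $\mathcal G$ is homogeneous.

Let $N$ be a block of a cluster $\mathbf C$. Its *inputs* are the other clusters that consist of parents of every member of $N$. Let $e$ denote their abstract values. A *table* for $N$ is a function
$$\sum_\sigma w(\sigma\mid e)\,1_\sigma(\mathbf c),$$
where nature controls $N$. It is an *interior kernel* if each $w(\cdot\mid e)$ is a strictly positive probability vector. It is *null* if each $w(\cdot\mid e)$ sums to zero.

For a plain variable, the strategies are just its values. A null table multiplied by a function of $e$ remains null. Given interior kernels $p_N$, write $p_{\mathbf W}=\prod_{N\subseteq\mathbf W}p_N$.

A *null product on* $\mathbf K$ is a product of null tables, one for each block of $\mathbf K$. Here $\mathbf K$ must be a union of blocks connected by bidirected edges.

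**Lemma 1 (Realization).** Fix interior kernels for all blocks. Let $\Phi^1,\dots,\Phi^n$ be null products on pairwise intersecting sets $\mathbf K_1,\dots,\mathbf K_n$. For all small $\varepsilon\ge0$, some model in $\Omega(\mathcal G,\tau)$ satisfies
$$Q[\mathbf W]=p_{\mathbf W}+\varepsilon\sum_{j:\,\mathbf K_j\subseteq\mathbf W}\Phi^j\,p_{\mathbf W\setminus\mathbf K_j}$$
for every union of blocks $\mathbf W$.

*Proof.* Write $\Phi^j=\prod_N\phi^j_N$, with $n_j$ factors. Choose a bidirected spanning tree on the blocks of $\mathbf K_j$. Give each tree edge $\ell$ an independent uniform sign $r_{j,\ell}$. By homogeneity, the two blocks at the ends of $\ell$ together form a bidirected clique, so all their members may read this sign. Define
$$\kappa_N=p_N+\sum_{j:\,N\subseteq\mathbf K_j}\varepsilon^{1/n_j}\,\phi^j_N\prod_{\ell\ni N}r_{j,\ell}.$$

For small $\varepsilon$, this is an interior kernel for every choice of signs. The members of $N$ use a shared uniform variable to draw a strategy from its weights, by inverting the distribution function, and then follow that strategy. This model satisfies conditions 1–3 of Def. 1. It is positive because every assignment obeys some constant strategy. Moreover,
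$$Q[\mathbf W]=\mathbb E_r\prod_{N\subseteq\mathbf W}\kappa_N.$$

In the expansion of this product, each block selects either $p_N$ or one index $j$. A term has mean zero if exactly one endpoint of some edge of tree $j$ selects $j$. So, in a surviving term, the blocks selecting $j$ are none or all of $\mathbf K_j$. The sets $\mathbf K_j$ intersect pairwise, so at most one index is selected. The formula follows. ∎

**Lemma 2 (A Perturbation That Changes the Query).** For every c-component $\mathbf D$ of $\mathcal G[\mathbf R]$, there are interior kernels and a null product $\Psi$ on $\mathbf D$ such that:

1. $\Psi$ vanishes unless $\tau_i(\mathbf x_i)=t_i$ for each $\mathbf X_i$ with a child in $\mathbf D$;
2. $\sum_{\mathbf r\setminus\mathbf y}\Psi\,p_{\mathbf R\setminus\mathbf D}$ is nonzero at $\mathbf t$ for some $\mathbf y$.

*Proof.* All variables of $\mathbf R$ are plain. For each, choose a surjection $\chi_V:\mathcal D_V\to\{\pm1\}$ and one representative value of each sign. For each $W\in\mathbf R\setminus\mathbf Y$, choose a child $c(W)\in\mathbf R$. For $\eta=\pm1$, let $\kappa_V^\eta$ be the deterministic kernel that outputs the representative of sign
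$$\eta\prod_{W:\,c(W)=V}\chi_W(w).$$

For $V\in\mathbf D$, let $\psi_V$ be $(\kappa_V^+-\kappa_V^-)/2$ times the indicators $\mathbf 1[\tau_i(\mathbf x_i)=t_i]$ of its treatment parents. Then $\Psi=\prod_{V\in\mathbf D}\psi_V$ is a null product with property 1.

At $\mathbf t$, the function $\Psi\prod_{V\in\mathbf R\setminus\mathbf D}\kappa_V^+$ is a signed sum of point masses. There is one for each $\eta\in\{\pm1\}^{\mathbf D}$, with coefficient $2^{-|\mathbf D|}\prod_V\eta_V$. Multiplying the sign equations over $\mathbf R$ shows that this point satisfies $\prod_{Y\in\mathbf Y}\chi_Y=\prod_V\eta_V$.

The signed sum therefore integrates $\prod_{Y\in\mathbf Y}\chi_Y$ to one. The integral stays nonzero when the kernels $\kappa_V^+$, $V\in\mathbf R\setminus\mathbf D$, are replaced by nearby interior kernels. Choose the remaining interior kernels arbitrarily. ∎

**Lemma 3 (Hiding the Perturbation).** Take $p$ and $\Psi$ from Lemma 2. If $\mathbf F$ is an evasive hedge for $\mathbf D$, then $\Psi\,p_{\mathbf F\setminus\mathbf D}$ is a finite sum of null products on $\mathbf F$.

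*Proof.* For a block $N\subseteq\mathbf F\setminus\mathbf D$, let $\tau_N$ be the abstract value of its cluster. Let $S_N$ be its set of targets if the cluster is a treatment, and its whole domain otherwise.

For each $s\in S_N$, the set $\{\tau_N=s\}$ has an evasion $m_{N,s}$. For a treatment, this is Def. 5, since $\mathbf F$ lies in one c-component and so meets the cluster exactly in $N$. For a plain variable, take a point mass at another value. The table $p_N-m_{N,s}$ is null, and
$$\sum_{s\in S_N}(p_N-m_{N,s})\,\mathbf 1[\tau_N=s]=p_N\,\mathbf 1[\tau_N\in S_N].$$
By Lemma 2, $\Psi\,\mathbf 1[\tau_N\in S_N]=\Psi$. Hence
$$\Psi\,p_{\mathbf F\setminus\mathbf D}=\sum_{(s_N)}\Psi\prod_{N\subseteq\mathbf F\setminus\mathbf D}(p_N-m_{N,s_N})\,\mathbf 1[\tau_N=s_N].$$

Each such $N$ is an ancestor of $\mathbf D$ in $\mathcal G[\mathbf F]$, so it has a child in a block $N'\subseteq\mathbf F$ of another cluster. By homogeneity, the cluster of $N$ is an input of $N'$. Absorb $\mathbf 1[\tau_N=s_N]$ into the null table of $N'$. Every summand is now a null product on $\mathbf F$. ∎

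**Proof of Thm. 2.** By Fact 1 and Prop. 2, each step computes $Q[\mathbf F]$ correctly at the held values. A held cluster is disjoint from $\mathbf F$, so no later step sums over it. It is either held at $t_i$ or has no child in $\mathbf D$. Reaching $\mathbf D$ thus gives the required factor. This proves soundness and (b) ⇒ (a).

Now let $\mathcal G$ be homogeneous. The set $\mathbf F$ is always a union of blocks. For R1, a path from a cluster to $\mathbf D$ leaves through a child of the entire cluster. For R2, blocks are bidirected cliques. R3 removes whole clusters. If the rules stop at $\mathbf F\ne\mathbf D$, then $\mathbf F$ is an evasive hedge by Prop. 1. This proves (c) ⇒ (b), for any order of the rules.

For (a) ⇒ (c), suppose (c) fails for $\mathbf D$. Choose an evasive hedge in $\mathbf V\setminus\mathbf Z$ for each $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf D$. Call these $\mathbf F_1,\dots,\mathbf F_n$, allowing $n=0$. For $J\subseteq\{1,\dots,n\}$, put
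$$\mathbf F_J=\mathbf D\cup\bigcup_{j\in J}\mathbf F_j.$$

If $J\neq\emptyset$, then $\mathbf F_J$ is an evasive hedge. Connectedness and ancestry are preserved by the union. All the hedges lie in one c-component of $\mathcal G$, so a cluster always meets them in the same block, and its evasions are unchanged.

Use Lemma 3 to expand $(-1)^{|J|}\Psi\,p_{\mathbf F_J\setminus\mathbf D}$ into null products on $\mathbf F_J$. For $J=\emptyset$, use $\Psi$ itself. All these sets contain $\mathbf D$, so Lemma 1 applies to the whole collection. It gives models $\mathcal M_\varepsilon$ with $Q[\mathbf W]=p_{\mathbf W}$ when $\mathbf D\not\subseteq\mathbf W$. When $\mathbf D\subseteq\mathbf W$, inclusion–exclusion gives
$$Q[\mathbf W]=p_{\mathbf W}+\varepsilon\,\Psi\,p_{\mathbf W\setminus\mathbf D}\prod_{j=1}^n\big(1-\mathbf 1[\mathbf F_j\subseteq\mathbf W]\big).$$

For $\mathbf W=\mathbf V\setminus\mathbf Z$, the perturbation vanishes. So $\mathcal M_\varepsilon$ and $\mathcal M_0$ agree on the data.

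No $\mathbf F_j$ lies in $\mathbf R$, because $\mathbf D$ is a c-component of $\mathcal G[\mathbf R]$. Hence $Q[\mathbf R]=p_{\mathbf R}+\varepsilon\Psi\,p_{\mathbf R\setminus\mathbf D}$. By Lemma 2, the two models disagree on $P(\mathbf Y_{\mathbf t})$ for small $\varepsilon>0$. ∎

### A.3 Proofs of Sec. 4

**Proof of Thm. 3.** Deciding whether Alg. 1 fails requires only graph operations and steering tests. Each pair $(\mathbf D,\mathbf Z)$ needs at most $|\mathbf V|$ shrinking steps. Taking each $h_V$ to be a difference of two point masses, Prop. 1 turns each test into an integer linear system with at most $|\mathcal D_{\mathbf X_i}|$ equations and unknowns. This gives polynomial time for tables.

For circuits, the systems have exponential size, but each entry is computable in polynomial time. Solvability is a comparison of two ranks. Rank over $\mathbb Q$ is in NC (Mulmuley 1987), and hence in polylogarithmic space (Borodin 1977). Each test therefore uses polynomial space, and the targets can be tried one at a time.

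For hardness, we reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula (Stockmeyer and Meyer 1973). Replace its matrix $\varphi$ by $(\varphi\vee u)\wedge z$, with a new universal variable $u$ and a new existential variable $z$. This preserves truth and makes the matrix nonconstant.

Let the variables form one cluster, with directed edges from earlier to later variables and from all of them to $Y$. Make $Y$ and the set $\mathbf B$ of universal variables a bidirected clique. Let $\tau$ be the matrix, and take $t=1$.

This diagram is homogeneous, and the only candidate for an evasive hedge is $\mathbf B\cup\{Y\}$. Each universal variable sees exactly the earlier existential variables. By the proof of Thm. 1, $\tau^{-1}(1)$ is steerable exactly when the existential player wins. By Thm. 2, the query is AIC-ID exactly when the formula is true. ∎

For Thm. 4, let $Y\in\{\pm1\}$, and abbreviate $Y_{T=1}$ to $Y_1$.

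**Lemma 4.** Given surjections $g_a:\mathcal D_{C_1}\times\mathcal D_{C_2}\to\mathcal D_B$ for $a\in\mathcal D_A$, let $\tau=\mathbf 1[b\ne g_a(c_1,c_2)]$. Then $P(Y_1)$ fails to be AIC-ID in $\mathcal G^*$ if and only if there are positive distributions $p_a,q_a$ such that the image $\beta$ of $p_a\otimes q_a$ under $g_a$ does not depend on $a$.

*Proof.* Suppose two models agree on $P(\mathbf V)$ but not on $P(Y_1)$. Let $\Delta(\mathbf x)$ be the difference between their values of $P(\mathbf x,Y_1=1)$, and let $\delta=\sum_{\mathbf x}\Delta(\mathbf x)\ne0$. Since $Y=Y_1$ when $\tau=1$, the function $\Delta$ vanishes there. Both models satisfy
$$(A,C_1,C_2)\perp Y_1,\qquad C_1\perp C_2\mid A,\qquad A\perp(B,Y_1).$$
Put $p_a=P(C_1\mid a)$ and $q_a=P(C_2\mid a)$. The first two independences force
$$\Delta(\mathbf x)=\delta\,P(a)\,p_a(c_1)\,q_a(c_2)\,\mathbf 1[b=g_a(c_1,c_2)].$$
By the third, $\sum_{c_1,c_2}\Delta(\mathbf x)/P(a)$ does not depend on $a$, as required.

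Conversely, suppose $p_a,q_a,\beta$ exist. Surjectivity makes $\beta$ positive. Use them as kernels for $C_1,C_2,B$, with $A$ and $Y$ uniform. Define
$$h_a=p_a(c_1)\,q_a(c_2)\big(\beta(b)-\mathbf 1[b=g_a(c_1,c_2)]\big).$$
This sums to zero over $b$, and also over $(c_1,c_2)$.

Every function of $c_1$ is a multiple of $p_a$ plus a zero-sum function, and likewise for $c_2$ and $q_a$. So $h_a$ is a finite sum of products $u(c_1)u'(c_2)\nu(b)$ in which:

- $\nu$ has zero sum;
- $u$ is $p_a$ or has zero sum, and $u'$ is $q_a$ or has zero sum;
- at least one of $u,u'$ has zero sum.

Apply Lemma 1 with every variable treated as plain. Use the null table $\psi=y\,\tau(\mathbf x)$ on $\{Y\}$. For each product above, also use the null product of $-\psi$, $\nu$ and the zero-sum factors among $u,u'$. Absorb $\mathbf 1[A=a]$ into one of these last factors. Each of these products is on a bidirected-connected set containing $Y$.

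The weights of $Y$ depend on $\mathbf x$ only through $\tau$, so the resulting models lie in $\Omega(\mathcal G^*,\tau)$. Their observational distribution is
$$p_{\mathbf V}+\varepsilon\,\psi\,P(a)\,(p_aq_a\beta-h_a)=p_{\mathbf V},$$
because the parenthesis is supported on $\tau=0$. Yet $P(Y_1=y)=\tfrac12+\varepsilon y$. ∎

**Proof of Thm. 4.** We show that failure of AIC-ID is $\exists\mathbb R$-complete.

*Membership.* Merge the shared exogenous variables into one for each of the three bidirected edges, and absorb private noise into kernels. The vector listing $P(\mathbf V)$ and $P(Y_1=1)$ has polynomial length $d$. It is an average over each shared variable in turn. By Carathéodory's theorem, each can be restricted to $d+1$ values without changing this vector. The existence of two disagreeing positive models is then an existential real sentence of polynomial size.

*Hardness.* Real solvability of systems of quadratic equations with integer coefficients is $\exists\mathbb R$-complete (see Schaefer and Štefankovič 2017). Write each unknown as a difference of positive unknowns, move negative terms across, add one to both sides, and name all subexpressions. This leaves equations $x+y=z$ and $xy=z$ in positive unknowns. The constant one is defined by $o\cdot o=o$, other integers are built by doubling and adding, and equality is expressed by multiplication by $o$.

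We encode the unknowns in a positive distribution $\beta$ on a set of labels. Each unknown $x$ has two labels and is represented by the ratio $\beta_{x'}/\beta_{x''}$. Each equation has three new labels $i,i',j$ and three constraints:
$$x+y=z:\qquad \frac{\beta_i}{\beta_j}=x,\quad\frac{\beta_{i'}}{\beta_j}=y,\quad\frac{\beta_i+\beta_{i'}}{\beta_j}=z;$$
$$xy=z:\qquad \frac{\beta_i}{\beta_{i'}}=x,\quad\frac{\beta_{i'}}{\beta_j}=y,\quad\frac{\beta_i}{\beta_j}=z.$$
Add one unused label. The system is solvable exactly when some positive $\beta$ satisfies all the constraints. Each constraint has the form
$$\beta(\{i,i'\})/\beta_j=\beta_k/\beta_l,\tag{3}$$
where the labels are distinct, except that $i=i'$ is allowed.

Let $\mathcal D_B$ be the set of $n$ labels, and let $\mathcal D_A$ be the set of constraints. For a constraint $a$, define $g_a$ as an $n\times3$ array. Its first row is $(i,i',j)$ and its second row is $(k,k,l)$. The other rows are constant and together contain exactly the remaining labels.

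The image of any positive product distribution $p\otimes q$ satisfies Eq. 3, since both sides equal $(q(1)+q(2))/q(3)$.

Conversely, let a positive $\beta$ satisfy Eq. 3. Take $q$ proportional to $(\beta_i,\beta_{i'},\beta_j)$, halving the first two entries if $i=i'$. Give each of the first two rows the total mass of its labels. Divide the mass of each remaining label equally among its rows. The resulting product distribution is positive and has image $\beta$.

By Lemma 4, the query fails to be AIC-ID exactly when the original system is solvable. ∎

## B Relation to Earlier Work

**Abstractions and clusters.** Clusters, constructive abstraction functions and the AIC are taken from Xia and Bareinboim (2024). Our results are consistent with their Thm. 1, which uses only the C-DAG and the abstracted data. Identifiability in a C-DAG implies identifiability in the underlying diagram (Anand et al. 2023), and Nykänen et al. (2026) give conditions for the converse. Those two works concern grouping variables. The gain found here comes from merging values.

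**Identification.** Rules R1 and R2 are due to Tian and Pearl (2002). Hedges and completeness are due to Shpitser and Pearl (2006), with an independent completeness proof by Huang and Valtorta (2006). Lee et al. (2019) and Kivva et al. (2022) treat collections of experiments. Lemma 2 adapts the parity constructions of this literature. Lemma 1 is in the spirit of the perturbation argument of Evans (2018), and the Carathéodory step follows Rosset et al. (2018).

**Additional constraints.** It is known that restrictions on mechanisms can aid identification. Tikka et al. (2019) give a sound calculus and an NP-hardness result for context-specific independence. Chen and Darwiche (2024a) use functional dependencies with unknown functions, and Chen and Darwiche (2024b) give a sound test under more general constraints. Borusyak and Hull (2023) build instruments for treatments given by a known formula of exogenous and endogenous inputs. Evaluating a policy from observational data goes back to Robins (1986). To our knowledge, none of these works gives a complete criterion under a known aggregation.

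**Signed strategies.** The linear algebra of Sec. 2 has close relatives in physics. Signed mixtures of deterministic local strategies describe no-signalling correlations (Abramsky and Brandenburger 2011). Prop. 1(2) is a graph-based classical analogue of the linear constraints on process matrices (Oreshkov et al. 2012). For disjoint pairs $A_j\to B_j$, nonnegative steering weights are exactly the logically consistent classical processes of Baumeler and Wolf (2016). By Prop. 2, their processes without a causal order therefore yield valid identification formulas in ordinary acyclic SCMs.
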